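\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,thmtools,thm-restate}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[round]{natbib}

\declaretheorem[name=Theorem]{theorem}
\declaretheorem[name=Lemma,sibling=theorem]{lemma}
\declaretheorem[name=Proposition,sibling=theorem]{proposition}
\declaretheorem[name=Corollary,sibling=theorem]{corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Hh}{\widehat H}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\title{The Optimal Conditioning Guarantee for One-Pass Normalization\\ with Subquadratic Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Batch Normalization Preconditioning (BNP) centers and scales the $n$ inputs of a neuron by their means and variances. For a least squares loss, the resulting Hessian condition number is at most $n$ times that of the best centering and scaling. We determine how far this factor can be lowered by any other statistics gathered in one pass over activations with $O(\log n)$-bit entries. Among methods that succeed with probability tending to one, the best worst-case factor is $(1/2+o(1))n$. It is attained with $O(n\log^3 n)$ bits of memory, while lowering the constant $1/2$ requires $\Omega(n^2\log n)$ bits, the order needed to store the whole covariance matrix. The lower bound holds for even $n$ and $O(n)$ independent, rounded Gaussian samples whose covariance has polynomially large condition number. We also allow the preconditioner to be an arbitrary matrix. For memory sizes $b$ from order $n\log n$ to $n^2/1000$ bits, the best factor is then $n^2/b$, up to $O(\log^2 n)$.
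\end{abstract}

\noindent\textbf{Keywords:} Batch normalization, Diagonal preconditioning, Online learning, Memory lower bounds

\section{Introduction}

Batch normalization \citep{IS15} summarizes a layer by two numbers per neuron, a mean and a variance. \citet{LHY21} explain this choice through conditioning. Their method, Batch Normalization Preconditioning (BNP), turns the two statistics into a preconditioner. Their Theorem 4 shows that it brings the condition number of the activation matrix of a layer of width $n$ within a factor $\sqrt{n+1}$ of the best diagonal scaling. For a least squares Hessian the factor is squared.

A factor of order $n$ is large, and the optimal scaling can be computed once the covariance matrix is known. The appeal of BNP, however, is that its statistics are small and can be accumulated online, one activation vector at a time. There is much room between $2n$ numbers and a full covariance matrix. One could keep higher moments, random projections, leading principal components, or a sample of the data, and one might expect the guarantee to improve steadily with the memory spent.

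In this paper, we show that it improves by a factor of two and then stops. We call the Hessian condition number of a preconditioner, divided by that of the best centering and scaling, its \emph{ratio}. The worst-case ratio of BNP is $(1-o(1))n$. Our results concern the least squares Hessian of one neuron, activations with $O(\log n)$-bit entries, and a single pass. The lower bounds take $n$ even.

\begin{itemize}
\item Any method that keeps $o(n^2\log n)$ bits and returns a centering and scaling has ratio at most $tn/2$ with probability at most $t+o(1)$, on a suitable stream of $O(n)$ independent samples (Theorem~\ref{thm:lower}).

\item A deterministic method with $O(n\log^3n)$ bits has ratio at most $(1/2+o(1))n$ on every full-rank stream of polynomial length (Theorem~\ref{thm:upper}). The constant $1/2$ is therefore exact. So is the order $n^2\log n$, since that much memory gives ratio $1$.

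\item If any matrix is allowed as a preconditioner, a method with $n\le b\le n^2/1000$ bits has worst-case ratio $\Omega(n^2/b)$ (Theorem~\ref{thm:general}). This is tight up to $O(\log^2 n)$ once $b$ is large enough to run BNP. In particular, no preconditioner of any form that uses the memory of BNP improves its worst-case ratio by more than $O(\log n)$.
\end{itemize}

We write $\|\cdot\|$ for the 2-norm, $\kappa(\cdot)$ for the corresponding condition number, $\preceq$ for the positive semidefinite order, and $e$ for the all-ones vector. For positive definite $A$ and $M$, we let $\kappa(A,M)$ be the least value of $\lambda_2/\lambda_1$ such that $0\prec\lambda_1M\preceq A\preceq\lambda_2M$. Its minimum over diagonal $M$ is $\kappa^*(A)$. Logarithms are natural unless a base is shown.

Section~\ref{sec:related} reviews BNP and earlier work. Section~\ref{sec:main} defines the model and gives the matching bounds for centering and scaling. Section~\ref{sec:general} treats arbitrary preconditioners. Short arguments are given in the text and the longer proofs in the appendix.

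\section{Batch Normalization Preconditioning and Related Work}\label{sec:related}

Let $H\in\R^{N\times n}$ have as rows the activation vectors $h_1,\dots,h_N$ entering a neuron, and let $\Hh=[e,H]$. The Hessian in the bias and weights of the neuron is $\Hh^TS\Hh$ for a diagonal matrix $S$ \citep[Proposition 2]{LHY21}. For a linear output neuron with squared loss, $S$ is a multiple of $I$. After a change of parameters by an invertible matrix $P$, the Hessian then has condition number $\kappa(\Hh P)^2$. Put
\[
\mu=\frac1N\sum_{t=1}^N h_t,\qquad C=\frac1N\sum_{t=1}^N(h_t-\mu)(h_t-\mu)^T,
\]
and let $V$ be the diagonal part of $C$. The matrix $\Hh$ has full column rank exactly when $C\succ0$. We call $P$ a \emph{normalization} if
\[
P=U_uD,\qquad U_u=\begin{bmatrix}1&-u^T\\0&I\end{bmatrix},
\]
for some shift $u\in\R^n$ and invertible diagonal $D$. By BNP we mean the normalization analyzed in Theorem 4 of \citet{LHY21}, which has $u=\mu$ and $D=\diag(1,V^{-1/2})$.

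That theorem rests on the bound of \citet{vdS69} for column equilibration; see also \citet{Ye24}. \citet{JLMSST23} prove that $\kappa(C,V)\le\kappa^*(C)^2$ and that this is tight up to a constant. They also compute a nearly optimal scaling from $\widetilde O(\kappa^*(C)^{1.5})$ adaptive products with $C$, which requires repeated access to the data. \citet{QGHYZ22} and \citet{GQUY24} use semidefinite programming. Bad examples for equilibration rule out one formula, but say nothing about other statistics. We know of no earlier memory lower bound for approximating the optimal scaling. We also know of no earlier one-pass normalization with subquadratic memory and worst-case ratio below $(1-o(1))n$.

Quadratic memory bounds are known for other linear problems. \citet{DKS19} prove one for finding an approximate null vector. \citet{SSV19} show that subquadratic memory slows down high-accuracy Gaussian regression, and \citet{OAI26} obtains the sample bound $\Omega(m\log(1/\epsilon))$ for accuracy $\epsilon$ in dimension $m$. \citet{GHPS26} treat the detection of planted structures, including sparse principal components. The regression bounds concern the recovery of a whole vector, which a good scaling does not reveal. We need instead that a single bit, the noise level of a regression, remains hidden. One step of our proof, Lemma A1, adapts the backward induction of \citet{OAI26}, whose moment expansion goes back to \citet{SSV19}. Another, Lemma A2, uses the Fourier method for projections of measures \citep{Kau68,PS00}. Both are proved here in full.

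Our upper bound uses two known tools. The first is the Frequent Directions sketch \citep{GLPW16}, which \citet{LACL16} also combine with feature scaling. The second is the diagonal majorant of least determinant, used by \citet{AGOS17} to approximate permanents and studied in dual form by \citet{YP22}. What we add is its conditioning guarantee, Lemma~\ref{lem:majorant}.

\section{One-Pass Normalization}\label{sec:main}

\subsection{The Model and the Ratio of BNP}

A \emph{one-pass algorithm with $b$ bits} holds a state in $\{0,1\}^b$. On reading $h_t$, it replaces the state by an arbitrary measurable function of the state, $h_t$ and $t$. Its output, an invertible matrix $P$, is a function of the final state. All these functions may depend on a random seed that is independent of the data. In the lower bounds we may fix the seed, so we treat the algorithm as deterministic.

For a constant $a$, we call $H$ \emph{$a$-admissible} if $N\le n^a$, its entries are integers in $[0,n^a]$, and $C\succ0$. Up to a common scale, these are fixed-point outputs of a ReLU layer. The ratio of $P$ is
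\[
R(P)=\kappa(\Hh P)^2/\kappa^*(C).
\]

We first remove the bias coordinate. For $z=(z_0,x)\in\R\times\R^n$ we have
\[
\|\Hh z\|^2/N=(z_0+\mu^Tx)^2+x^TCx .
\]
If $\lambda_1\le\lambda_2$ are the extreme eigenvalues of $P^T\Hh^T\Hh P/N$, this quantity lies between $\lambda_1\|P^{-1}z\|^2$ and $\lambda_2\|P^{-1}z\|^2$. Define $M_P\succ0$ by $x^TM_Px=\min_{z_0}\|P^{-1}z\|^2$. Minimizing over $z_0$ gives $\lambda_1M_P\preceq C\preceq\lambda_2M_P$. For a normalization, the minimum defining $M_P$ is attained at $z_0=-u^Tx$, so $M_P$ is diagonal. In the other direction, $P=U_\mu\diag(1,M^{-1/2})$ gives $P^T\Hh^T\Hh P/N=\diag(1,M^{-1/2}CM^{-1/2})$. We have proved the following.

\begin{lemma}\label{lem:bias}
Every invertible $P$ satisfies $\kappa(\Hh P)^2\ge\kappa(C,M_P)$, and $M_P$ is diagonal if $P$ is a normalization. If $\lambda_1M\preceq C\preceq\lambda_2M$ with $0<\lambda_1\le1\le\lambda_2$, then $P=U_\mu\diag(1,M^{-1/2})$ satisfies $\kappa(\Hh P)^2\le\lambda_2/\lambda_1$.
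\end{lemma}

Thus the best normalization has ratio exactly $1$. Write $\kappa^*=\kappa^*(C)$, and let $D_*$ be diagonal with $C\preceq D_*\preceq\kappa^*C$. Comparing diagonal entries gives
\begin{equation}\label{eq:basic}
V\preceq D_*\preceq\kappa^*C,\qquad C\preceq D_*\preceq\kappa^*V.
\end{equation}
Since also $C\preceq nV$, BNP has ratio at most $n$. It needs $O(n\log n)$ bits.

The value $n$ is asymptotically attained, by a two-block example of the kind used by \citet{JLMSST23}. Take $k=\lceil\sqrt n\rceil$, $\delta=n^{-3}$ and
\[
C=\diag\big(ee^T+(n-k)\delta I_{n-k},\ (1+\delta)I_k-ee^T/k\big).
\]
Both blocks have condition number $1+1/\delta$, so $\kappa^*\le1+1/\delta$. The matrix $V^{-1}C$ has an eigenvalue $(1-o(1))n$ from the first block and an eigenvalue $(1+o(1))\delta$ from the second. Any $N>n$ rows can realize this $C$, and rounding them at polynomial precision changes the ratio by a factor $1+o(1)$.

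\subsection{A Noise Level That Cannot Be Seen}

The lower bound uses data in which many features are nearly linear functions of the others, and one of them is much closer to being so than the rest. A good scaling must single out that feature. The next proposition shows that an algorithm with limited memory cannot recognize it.

Let $w$ be uniform on $[0,1)^m$. A \emph{regression stream with noise $\sigma$} consists of samples $(x,\,w^Tx+\sigma\xi)$, where $w$ is drawn once, and $x\sim\mathcal N(0,I_m)$ and $\xi\sim\mathcal N(0,1)$ are drawn independently for each sample.

\begin{restatable}{proposition}{propnoise}\label{prop:noise}
Fix an integer $T\ge1$ and let $m$ be sufficiently large. Put $K=m^{32T}$, $\sigma_0=K^{-T}$ and $\sigma_1=\sigma_0/K$. Suppose a one-pass algorithm with $b\le(m/(100T))^2\log_2m$ bits reads at most $T\lfloor m/2\rfloor$ samples of a regression stream. Then the laws of its final state under noise $\sigma_0$ and under noise $\sigma_1$ have total variation distance at most $4T/m$.
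\end{restatable}

With unlimited memory, $m+1$ samples distinguish the two cases. With limited memory, the conditional law of $w$ given the state stays spread out. The next block of responses then has a smooth law, and we may add extra noise to it unnoticed. The extra noise hides both $\sigma$ and the fine digits of $w$. Each block costs a factor $K$ in the resolution at which the two experiments agree.

\subsection{The Lower Bound}\label{sec:lower}

Fix an integer $c\ge2$. Let $n=2m$, $N=cn$ and $T=5c$, and take $K,\sigma_0,\sigma_1$ from Proposition~\ref{prop:noise}. All asymptotic notation is for $n\to\infty$ with $c$ fixed.

The construction starts from an $n\times n$ matrix $\Phi\succeq0$ with $\|\Phi\|\le n^2$ and orthonormal vectors $v_1,\dots,v_m$ in its null space. Let the columns of $E\in\R^{n\times m}$ complete these vectors to an orthonormal basis. Draw $w_1,\dots,w_m$ uniformly from $[0,1)^m$ and $i_*$ uniformly from $\{1,\dots,m\}$, all independently. Given these, draw $N$ independent copies of
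\begin{equation}\label{eq:data}
h=(\Phi^{1/2}+n^{-10}I)Ex+n^{-21}\sum_{j=1}^m(w_j^Tx+s_j\xi_j)\,v_j,
\qquad
s_j=\begin{cases}\sigma_1,&j=i_*,\\ \sigma_0,&j\ne i_*,\end{cases}
\end{equation}
where $(x,\xi)\sim\mathcal N(0,I_n)$. Put $Q=n^{41}/\sigma_1$. The rows of $H$ are obtained by rounding each entry of $Q(h+n^2e)$ to the nearest integer in $[0,2n^2Q]$. The entries are at most $n^{a(c)}$, where $a(c)=32T(T+1)+44$.

In these data the large eigenvalues of $C$ are governed by $\Phi$, and the smallest one by the hidden vector $v_{i_*}$.

\begin{restatable}{lemma}{lemdata}\label{lem:data}
The following hold for the data (\ref{eq:data}), uniformly in $\Phi$ and $v_1,\dots,v_m$.
\begin{enumerate}
\item[(i)] For every one-pass algorithm with $b\le(n/(1000c))^2\log n$ bits, there is a law on states that is within total variation distance $O(1/n)$ of the law of the final state given $i_*=i$, for every $i$.
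\item[(ii)] With probability $1-o(1)$, the matrix $\bar C=C/Q^2$ is positive definite, and there are $\lambda>0$ and $\Psi$ with $\Phi/20\preceq\Psi\preceq3\Phi$ such that
\[
\|\bar C-\Psi\|\le n^{-8},\qquad \|\lambda\bar C^{-1}-v_{i_*}v_{i_*}^T\|\le n^{-8}.
\]
\end{enumerate}
\end{restatable}

Now take $\Phi=ee^T$, and let $v_i$ be the normalized difference of coordinates $2i-1$ and $2i$. A diagonal $M$ dominates $\Phi$ exactly when $\sum_j1/M_{jj}\le1$. Subject to this constraint, the condition number is essentially proportional to $v_{i_*}^TMv_{i_*}$. Knowing $i_*$, we would put weights near $2$ on its two coordinates and large weights elsewhere. Not knowing $i_*$, we must share the budget among all $n$ coordinates, which gives weights near $n$. This is the origin of $n/2$.

\begin{restatable}{theorem}{thmlower}\label{thm:lower}
Fix an integer $c\ge2$, and let $n$ be even and $N=cn$. There is a random matrix $H$ that is $a(c)$-admissible with probability $1-o(1)$, whose rows are independent and identically distributed given a hidden parameter, and that has the following property. Every one-pass algorithm with $b\le(n/(1000c))^2\log n$ bits that outputs a normalization $P$ satisfies
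\[
\Pr\big[R(P)\le tn/2\big]\le t+o(1)\qquad\text{for all }0<t\le1.
\]
The term $o(1)$ does not depend on $t$ or on the algorithm.
\end{restatable}

Repeating every row the same number of times in succession changes neither $C$ nor the memory needed to simulate an algorithm. The bound therefore extends to longer streams if their order may be chosen adversarially.

\subsection{A Normalization That Attains the Bound}

The bound for BNP compares the majorant $nV\succeq C$ with $nD_*$. We look for a better diagonal majorant of a matrix $A\succeq0$.

Write $A=G^TG$, with columns $g_j$ of $G$. Let $\Theta$ maximize $\sum_j\log(g_j^T\Theta g_j)$ over $\Theta\succeq0$ with $\tr\Theta=1$, where zero columns are left out of the sum. Define the diagonal matrix $D(A)$ by
\begin{equation}\label{eq:DA}
D(A)_{jj}=n\,g_j^T\Theta g_j .
\end{equation}
For a unit vector $z$, the derivative of the objective in the direction $zz^T-\Theta$ is nonpositive. Hence $\sum_j(g_j^Tz)^2/D(A)_{jj}\le1$, again over nonzero columns. On those columns this says $\|GD(A)^{-1/2}\|\le1$, and so $A\preceq D(A)$.

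Next let $D'\succeq A$ be any diagonal matrix, let $x\in\R^n$, and put $p_j=x_jg_j^Tz$. Then $(\sum_jp_j)^2\le x^TAx$. Changing the signs of entries of $x$ does not change $x^TD'x$, so we also have $(\sum_j|p_j|)^2\le x^TD'x$. Let $p_+$ and $p_-$ be the sums of the positive and negative parts of the $p_j$. Then
\[
\sum_jp_j^2\le p_+^2+p_-^2=\frac{(p_++p_-)^2+(p_+-p_-)^2}{2}\le\frac{x^TD'x+x^TAx}{2}.
\]
Average this over the eigenvectors $z$ of $\Theta$, weighted by their eigenvalues. The left side becomes $x^TD(A)x/n$, which gives the following lemma.

\begin{lemma}\label{lem:majorant}
For every $A\succeq0$ and every diagonal $D'\succeq A$, we have $A\preceq D(A)\preceq\frac n2(D'+A)$.
\end{lemma}

We cannot store $C$, so Algorithm~\ref{alg} applies the lemma to a low-rank sketch of it. The sketch shrinks in the metric of the current variances, because the final variances are not known in advance. Let $\mu_t$ be the mean of the first $t$ rows and $C_t=\sum_{l\le t}(h_l-\mu_t)(h_l-\mu_t)^T$. Let $V_t$ be diagonal with entries $\max\{(C_t)_{jj},1/2\}$. Both $\mu_t$ and $V_t$ are determined by the sums and sums of squares of the columns.

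\begin{algorithm}[ht]
\caption{One-Pass Normalization with Ratio $n/2+\alpha$}\label{alg}
\begin{algorithmic}
\State \textbf{Given:} $3\le\alpha\le n$; \ $\ell=1+\log(2n^{3a})$; \ $s=\lceil3n\ell/(\alpha-2)\rceil$; \ $A_0=0$.
\State \textbf{Input:} The rows $h_1,\dots,h_N$ of an $a$-admissible matrix. Do Steps 1--3 for each $t$.
\State 1. Update the column sums and sums of squares. Set $f_t=\sqrt{1-1/t}\,(h_t-\mu_{t-1})$, with $f_1=0$.
\State 2. Let $\delta_t$ be the $s$th largest eigenvalue of $B_t=V_t^{-1/2}(A_{t-1}+f_tf_t^T)V_t^{-1/2}$, or $0$ if $s>n$. Subtract $\delta_t$ from the $s$ largest eigenvalues, and write the result as $Y^TY$, where $Y$ has $s-1$ rows.
\State 3. Store a rounding $Y_t$ of $Y$ with $\|Y_t^TY_t-Y^TY\|\le1/(n^2N)$. It represents $A_t=V_t^{1/2}Y_t^TY_tV_t^{1/2}$.
\State 4. Set $A=A_N/N$. If $A\preceq(n/2+1)V$, set $M=(n/2+\alpha)V$. Otherwise set $M=D(A)+(\alpha-2)V$.
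\State \textbf{Output:} $P=U_\mu\diag(1,M^{-1/2})$.
\end{algorithmic}
\end{algorithm}

\begin{restatable}{lemma}{lemsketch}\label{lem:sketch}
For fixed $a$, Algorithm~\ref{alg} keeps $O(n^2\log^2n/\alpha)$ bits between rows, and
\[
A-n^{-2}V\preceq C\preceq A+(\alpha-2)V .
\]
\end{restatable}

By Lemmas~\ref{lem:majorant} and \ref{lem:sketch}, $C\preceq M$ in both cases of Step 4. In the first case, (\ref{eq:basic}) gives $M\preceq(n/2+\alpha)\kappa^*C$. In the second case, $A\preceq(\kappa^*+n^{-2})V$ forces $\kappa^*\ge n/2$. Since $A\preceq C+n^{-2}D_*\preceq(1+n^{-2})D_*$, Lemma~\ref{lem:majorant} gives
\[
D(A)\preceq\frac n2\big((1+2n^{-2})D_*+C\big)
\preceq\Big(\Big(\frac n2+\frac1n\Big)\kappa^*+\frac n2\Big)C
\preceq\Big(\frac n2+2\Big)\kappa^*C .
\]
So $M\preceq(n/2+\alpha)\kappa^*C$ again, and Lemma~\ref{lem:bias} yields our upper bound.

\begin{theorem}\label{thm:upper}
Fix $a$ and let $3\le\alpha\le n$. Algorithm~\ref{alg} is deterministic, uses $O(n^2\log^2n/\alpha)$ bits, and returns a normalization with $R(P)\le n/2+\alpha$ on every $a$-admissible input.
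\end{theorem}

Taking $\alpha=n/\log n$ and comparing with Theorem~\ref{thm:lower}, we obtain the exact constant.

\begin{corollary}\label{cor}
Fix $c\ge2$ and $a\ge a(c)$, and let $n$ be even and $N=cn$. Let $b$ lie between a sufficiently large constant times $n\log^3n$ and $(n/(1000c))^2\log n$. The least ratio that a one-pass normalization with $b$ bits can guarantee, with probability $1-o(1)$ on every $a$-admissible input, is $(1/2+o(1))n$.
\end{corollary}

With $O(n^2\log n)$ bits one can store $\sum_th_t$ and $\sum_th_th_t^T$ exactly and reach ratio $1$. The optimal ratio thus falls from about $n/2$ to $1$ within a constant factor of memory.

\section{One-Pass Preconditioners of Arbitrary Form}\label{sec:general}

The hard data of Theorem~\ref{thm:lower} have a single dominant direction, which a non-diagonal preconditioner could remove. Indeed, Steps 1--3 of Algorithm~\ref{alg} already provide a better non-diagonal preconditioner. For $M=A+(\alpha-2)V$, Lemma~\ref{lem:sketch} and (\ref{eq:basic}) give
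\begin{equation}\label{eq:lowrank}
C\preceq M\preceq C+(\alpha-1)V\preceq\alpha\kappa^*C .
\end{equation}

For a matching lower bound we take $\Phi$ random, of rank about $b/n$, so that $b$ bits cannot describe its range. We choose each $v_i$ to be supported on a small block of coordinates. The best diagonal scaling then still benefits from knowing $i_*$.

\begin{restatable}{theorem}{thmgeneral}\label{thm:general}
Let the output $P$ be any invertible matrix.
\begin{enumerate}
\item[(i)] For fixed $a$ and $3\le\alpha\le n$, a deterministic one-pass algorithm with $O(n^2\log^2n/\alpha)$ bits achieves $R(P)\le\alpha$ on every $a$-admissible input.
\item[(ii)] Fix an integer $c\ge2$. Let $n$ be even and sufficiently large, $N=cn$, and $n\le b\le n^2/1000$. There is a random matrix $H$ that is $a(c)$-admissible with probability $1-o(1)$, whose rows are independent and identically distributed given a hidden parameter, and on which every one-pass algorithm with $b$ bits has $R(P)\ge10^{-8}n^2/b$ with probability at least $3/4$.
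\end{enumerate}
\end{restatable}

Part (i), together with BNP itself for $b=O(n\log^2n)$, matches part (ii) up to $O(\log^2 n)$. The two kinds of preconditioner use memory very differently. With $n^{3/2}$ bits, for example, a diagonal plus low-rank matrix comes within $O(\sqrt n\log^2n)$ of the best normalization, while no normalization can be guaranteed to come closer than $(1/2-o(1))n$.

\section{Conclusion}

Among one-pass normalizations with subquadratic memory, the mean and variance give a worst-case conditioning guarantee that is within an asymptotic factor of two of the best possible. In terms of the activation matrix, the factor $\sqrt{n+1}$ of \citet{LHY21} can be replaced by $(1+o(1))\sqrt{n/2}$ and by nothing asymptotically smaller.

These are worst-case statements. The hard covariances have condition number $n^{O(c^2)}$, with a large constant in the exponent, and we make no claim about the activations of trained networks. Our proofs do not cover several passes over the same activations, or independent Gaussian samples with $N/n$ unbounded.

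\appendix
\section*{Appendix A. Proofs}

We restate each result before proving it. The following standard facts are used.
\begin{enumerate}
\item[(F1)] For a $k\times l$ standard Gaussian matrix with $k\ge l$, each of the bounds $\sigma_{\max}\le\sqrt k+\sqrt l+t$ and $\sigma_{\min}\ge\sqrt k-\sqrt l-t$ on its singular values fails with probability at most $e^{-t^2/2}$ \citep{DS01}.
\item[(F2)] $\Pr[\chi^2_d\le d/2]\le e^{-d/16}$ \citep{LM00}.
\item[(F3)] For $x\sim\mathcal N(0,I_m)$, Gaussian concentration gives $\Pr[\|x\|_1>2m]\le e^{-m/2}$.
\item[(F4)] A $2\pi$-periodic trigonometric polynomial $g$ of degree at most $J$ satisfies Bernstein's inequality $\|g'\|_{L^1}\le J\|g\|_{L^1}$ \citep[Chapter X]{Zyg59}.
\end{enumerate}

Two lemmas are needed for Proposition~\ref{prop:noise}. The first says that a short state cannot confine $w$ to a set of small volume.

\medskip\noindent\textbf{Lemma A1.} \textit{Let $p\ge1$ be an integer and $0<\sigma\le1$. Suppose a one-pass algorithm with $b$ bits reads $\ell p$ samples of a regression stream with noise $\sigma$ and ends in state $Z$. For each state $z$, let $B_z\subset[0,1)^m$ have volume at most $\omega$. Then
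\[
\Pr[w\in B_Z]\le\omega\,(m/\sigma^2)^p\,\Gamma^\ell,\qquad
\Gamma=2^{b/p}\big(1+\log_2(\sqrt m/\sigma)\big)\big(24\sqrt{p+1}\big)^p .
\]}

\begin{proof}
For $f\ge0$ supported on $[0,1)^m$, let $[f]$ be the supremum of $r^{-2p}\int_Bf$ over balls $B$ of radius $r\ge\sigma$. The cube lies in a ball of radius $\sqrt m$. Hence only radii $r\le\sqrt m$ matter, and $\int f\le m^p[f]$.

Split the samples into $\ell$ blocks of size $p$. For $w$ in the cube, let $f_{j,z}(w)$ be the probability that $w\in B_Z$ when the algorithm is put in state $z$ after block $j$ and then reads fresh samples generated from $w$. We have $[f_{\ell,z}]\le\omega\sigma^{-2p}$, and the probability to be bounded is $\int f_{0,z_0}$ for the initial state $z_0$. It suffices to prove
\begin{equation}\label{eq:back}
[f_{j,z}]\le\Gamma\max_{z'}[f_{j+1,z'}].
\end{equation}

Fix a ball $B$ with center $w_0$ and radius $r\in[\sigma,\sqrt m]$, and put $s=r\sqrt{p+1}$. Write the next block as $(X,y)$, with $X\in\R^{p\times m}$. Let $\E_0$ denote expectation under the law of $(X,Xw_0+s\xi)$, where $\xi\sim\mathcal N(0,I_p)$. Let $L_w$ be the density of the law of $(X,Xw+\sigma\xi)$ with respect to it. Put $F_{z'}=\int_Bf_{j+1,z'}(w)L_w\,dw$. The next state is a function of $(X,y)$, so
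\begin{equation}\label{eq:max}
\int_Bf_{j,z}\le\E_0\max_{z'}F_{z'}\le2^{b/p}\max_{z'}\big(\E_0F_{z'}^p\big)^{1/p}.
\end{equation}

To expand the $p$th power, take $w_1,\dots,w_p\in B$. Put $u_l=w_l-w_0$ and $G=[u_l^Tu_{l'}]+\sigma^2I_p$, so that $G\preceq s^2I$. Let $\phi_\sigma$ be the density of $\mathcal N(0,\sigma^2)$. Since the $p$ samples are independent,
\[
\E_0\prod_{l=1}^pL_{w_l}=\Big(\int_\R\phi_s(t)^{1-p}\;\E_x\prod_{l=1}^p\phi_\sigma(t-x^Tu_l)\,dt\Big)^p .
\]
The inner expectation is the density of $\mathcal N(0,G)$ at $te$. As $G\preceq s^2I$, it is at most $s^p(\det G)^{-1/2}\phi_s(t)^p$. The right side is therefore at most $(s^p(\det G)^{-1/2})^p$.

For a subspace $\mathcal V$, write $d_{\mathcal V}(w)=\max\{\sigma,\dist(w-w_0,\mathcal V)\}$. The matrix $G$ is the Gram matrix of the vectors $(u_l,\sigma e_l)$, where $e_l$ is the $l$th coordinate vector. Gram--Schmidt orthogonalization gives $(\det G)^{1/2}\ge\prod_ld_{\mathcal V_l}(w_l)$, with $\mathcal V_l$ the span of $u_1,\dots,u_{l-1}$. Integrating over $w_p,\dots,w_1$ in turn, we obtain
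\begin{equation}\label{eq:moment}
\big(\E_0F_{z'}^p\big)^{1/p}\le\sup_{\dim\mathcal V<p}\int_Bf_{j+1,z'}(w)\,\big(s/d_{\mathcal V}(w)\big)^p\,dw .
\end{equation}

On $B$ we have $\sigma\le d_{\mathcal V}\le r$. Split $B$ into the shells $\delta/2<d_{\mathcal V}\le\delta$, where $\delta=r,r/2,\dots$ and $\delta\ge\sigma$. There are at most $1+\log_2(\sqrt m/\sigma)$ of them. The ball of radius $r$ in $\mathcal V$ has a $\delta$-net with at most $(3r/\delta)^p$ points, so a shell is covered by that many balls of radius $2\delta$. Its contribution to (\ref{eq:moment}) is at most
\[
(2s/\delta)^p(3r/\delta)^p(2\delta)^{2p}[f_{j+1,z'}]=\big(24\sqrt{p+1}\big)^pr^{2p}[f_{j+1,z'}].
\]
Summing over the shells and using (\ref{eq:max}) proves (\ref{eq:back}).
\end{proof}

The second lemma says that a random projection of a spread-out measure changes little under small translations. We write $\|\cdot\|_{L^1}$ also for the total variation norm of a signed measure.

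\medskip\noindent\textbf{Lemma A2.} \textit{Let $m\ge108$, $1\le k\le m/2$ and $\Lambda\ge1$. Let $\nu$ be a measure on $[0,1]^m$ with mass at most $1$ and density at most $\Lambda^m$. Let $X$ be a $k\times m$ standard Gaussian matrix, and let $\nu_{X,u}$ be the image of $\nu$ under $w\mapsto Xw+u$. For every $u\in\R^k$,
\[
\E\|\nu_{X,u}-\nu_{X,0}\|_{L^1}\le m^3\Lambda^2\big(\|u\|_1+2^{-m/2}\big).
\]}

\begin{proof}
Put $J=m^3\Lambda^2$. We may assume $J\|u\|_1\le2$, since otherwise the bound is trivial. Map $\R^k$ to the torus $(\R/2\pi\mathbb Z)^k$ by $y\mapsto y/m$. Let $g$ be the density of the image of $\nu_{X,0}$ with respect to the uniform probability on the torus. It exists because $X$ has rank $k$ almost surely. For $j\in\mathbb Z^k\setminus\{0\}$, its Fourier coefficients satisfy
\[
\E|\hat g(j)|^2=\iint\exp\Big(-\frac{\|j\|^2\|w-w'\|^2}{2m^2}\Big)d\nu(w)\,d\nu(w')\le\Big(\frac{3m\Lambda}{\|j\|_\infty}\Big)^m .
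\]
Write $g=g_1+g_2$, where $g_1$ contains the frequencies with $\|j\|_\infty\le J$. At most $(3l)^{m/2}$ frequencies have $\|j\|_\infty=l$, and $27m^2\Lambda^2\le J/4$. Hence
\[
\E\|g_2\|_{L^2}^2\le\sum_{l>J}\Big(\frac{27m^2\Lambda^2}{l}\Big)^{m/2}\le2^{-m}\sum_{l>J}\frac{J^2}{l^2}\le2^{1-m}J .
\]
We have $\|g_1\|_{L^1}\le1+\|g_2\|_{L^2}$. Applying (F4) to $g_1$ in each variable gives
\[
\|g(\cdot-u/m)-g\|_{L^1}\le\frac Jm\|u\|_1\big(1+\|g_2\|_{L^2}\big)+2\|g_2\|_{L^2}\le J\|u\|_1+3\|g_2\|_{L^2}.
\]
By (F3), outside an event of probability $ke^{-m/2}$, both $\nu_{X,0}$ and $\nu_{X,u}$ are supported in $[-2m-1,2m+1]^k$. The map to the torus is injective on this cube, so the left side then equals $\|\nu_{X,u}-\nu_{X,0}\|_{L^1}$. The lemma follows because $3(2^{1-m}J)^{1/2}+2ke^{-m/2}\le2^{-m/2}J$.
\end{proof}

\propnoise*

\begin{proof}[Proof of Proposition~\ref{prop:noise}]
By appending samples that are ignored, we may assume there are exactly $T$ blocks of $k=\lfloor m/2\rfloor$ samples. Let $Z_t$ be the state after $t$ blocks. Put $\rho_t=K^{t-T}$ for $0\le t\le T$, and let $q_t$ be the lower corner of the grid cell of side $\rho_t$ that contains $w$. The grids are nested, so $q_t$ determines $q_{t+1}$. Let $\Delta_t$ be the total variation distance between the laws of $(q_t,Z_t)$ under the two noise levels. Then $\Delta_0=0$, and it suffices to show $\Delta_{t+1}\le\Delta_t+4/m$.

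Fix $t<T$ and $\sigma\in\{\sigma_0,\sigma_1\}$. Write the next block as $(X,y)$, with $y=Xw+\sigma\xi$. Put $\tau=m^2\rho_t$, and let $\zeta\sim\mathcal N(0,I_k)$ be independent of everything else. Consider the three tuples
\begin{equation}\label{eq:tuples}
(q_{t+1},Z_t,X,y),\qquad(q_{t+1},Z_t,X,y+\tau\zeta),\qquad(q_{t+1},Z_t,X,Xq_t+\tau\zeta).
\end{equation}
We claim that consecutive tuples have laws within total variation distance $1/m$. The pair $(q_{t+1},Z_{t+1})$ is a function of the first tuple. The third tuple is generated from $(q_t,Z_t)$ by a random map that does not depend on $\sigma$. The claim, used for both values of $\sigma$, therefore gives $\Delta_{t+1}\le\Delta_t+4/m$.

For the second and third tuples, condition on everything except $\zeta$. Two Gaussians with covariance $\tau^2I$ have total variation distance at most the distance between their means divided by $\tau$. Since $\sigma\le\rho_t$,
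\[
\E\|y-Xq_t\|^2\le k(m\rho_t^2+\sigma^2)\le m^2\rho_t^2 .
\]
The distance is thus at most $m\rho_t/\tau=1/m$.

For the first and second tuples, put $\rho=\rho_{t+1}$. For each state $z$, let $B_z$ consist of the points, in each cell of side $\rho$, at which the conditional density of $w$ given that cell and $Z_t=z$ exceeds $K^{m/4}\rho^{-m}$. Conditions of probability zero contribute no points. The set $B_z$ occupies at most a fraction $K^{-m/4}$ of every cell, so its volume is at most $K^{-m/4}$.

Apply Lemma A1 to the first $tk$ samples, with $p=\lfloor m/(80T)\rfloor$, padding their number to a multiple $\ell p\le Tm$ of $p$. For large $m$ we have $b\le p^2\log_2m$, and hence $\Gamma\le m^{2p}$. It follows that
\[
\Gamma^\ell\le m^{2Tm}=K^{m/16},\qquad (m/\sigma^2)^p\le K^{(2T+3)p}\le K^{m/16}.
\]
Therefore $\Pr[w\in B_{Z_t}]\le K^{-m/8}$.

Now condition on $(q_{t+1},Z_t)$. Let $\nu$ be the conditional law of $(w-q_{t+1})/\rho$, restricted to the event $w\notin B_{Z_t}$ and not renormalized. It satisfies the assumptions of Lemma A2 with $\Lambda=K^{1/4}$. The variables $X,\xi,\zeta$ are independent of $(w,Z_t)$. We apply that lemma with $u=\tau\zeta/\rho$ and average over $\zeta$, noting that $\E\|u\|_1\le m^3/K$. Adding $Xq_{t+1}+\sigma\xi$ to both responses cannot increase the distance. The first two tuples in (\ref{eq:tuples}) are therefore within
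\[
K^{-m/8}+m^3K^{1/2}\big(m^3/K+2^{-m/2}\big)\le1/m
\]
for large $m$. This proves the claim.
\end{proof}

\lemdata*

\begin{proof}[Proof of Lemma~\ref{lem:data}]
(i) Take the law of the final state when $s_j=\sigma_0$ for all $j$. Fix $i$, and condition on the vectors $w_j$ and on all noise variables $\xi_j$ with $j\ne i$. Each row of $H$ is then a fixed function of the pair $(x,w_i^Tx+s_i\xi_i)$, and this function does not depend on $s_i$. The algorithm thus becomes a one-pass algorithm with $b$ bits on a regression stream with noise $s_i$. For large $n$ we have $N\le T\lfloor m/2\rfloor$ and $b\le(m/(100T))^2\log_2m$. Apply Proposition~\ref{prop:noise} and average over the conditioning.

(ii) Put $\theta=n^{-21}$, $W=[w_1,\dots,w_m]$, $\Xi=\diag(s_j)$ and $\mathcal O=[E,v_1,\dots,v_m]$. Let $L=E^T\Phi^{1/2}E+n^{-10}I$. The range of $\Phi$ lies in that of $E$, so (\ref{eq:data}) reads $h=B\binom x\xi$, where
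\[
B=\mathcal O\begin{bmatrix}L&0\\ \theta W^T&\theta\Xi\end{bmatrix},\qquad
\theta\sigma_1B^{-1}=\begin{bmatrix}\theta\sigma_1L^{-1}&0\\-\theta\sigma_1\Xi^{-1}W^TL^{-1}&\sigma_1\Xi^{-1}\end{bmatrix}\mathcal O^T .
\]
We have $\|W\|\le m$ and $\|L^{-1}\|\le n^{10}$. The diagonal matrix $\sigma_1\Xi^{-1}$ has entry $1$ at $i_*$ and $1/K$ elsewhere. Hence, in norm,
\begin{equation}\label{eq:B}
B=[\Phi^{1/2}E,\ 0]+O(n^{-10}),\qquad\theta\sigma_1B^{-1}=e_{m+i_*}v_{i_*}^T+O(n^{-10}).
\end{equation}

Let $\Omega$ be the centered sample covariance of the $N$ vectors $(x,\xi)$. Then $N\Omega$ is distributed as the Gram matrix of an $(N-1)\times n$ standard Gaussian matrix. Since $N\ge2n$, (F1) shows that with probability $1-o(1)$ we have $I/20\preceq\Omega\preceq3I$ and all $N$ vectors have norm at most $n/2$. We work on this event.

The unrounded vectors $h$ have sample covariance $C'=B\Omega B^T$. Let $\Omega_{11}$ be the leading $m\times m$ block of $\Omega$, and put
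\[
\Psi=\Phi^{1/2}E\,\Omega_{11}E^T\Phi^{1/2},\qquad\lambda=(\theta\sigma_1)^2/(\Omega^{-1})_{m+i_*,m+i_*}.
\]
Then $\Phi/20\preceq\Psi\preceq3\Phi$. By (\ref{eq:B}) and $\|\Phi^{1/2}\|\le n$,
\[
C'=\Psi+O(n^{-9}),\qquad \lambda C'^{-1}=v_{i_*}v_{i_*}^T+O(n^{-10}).
\]

It remains to account for rounding. We have $\|h\|\le\|B\|n/2\le n^2$, so rounding moves each entry of $h$ by at most $1/Q$. For a unit vector $z$, the sample standard deviation of $z^Th$ therefore changes by at most $\sqrt n/Q=\sqrt n\,n^{-20}\theta\sigma_1$. Before rounding it is at least $\theta\sigma_1/9$, because $\|\theta\sigma_1B^{-1}\|\le2$ and $\Omega\succeq I/20$. So $\bar C$ lies between $(1-O(n^{-19}))C'$ and $(1+O(n^{-19}))C'$. Since $\|C'\|=O(n^2)$, both estimates pass to $\bar C$.
\end{proof}

Both lower bounds use two consequences of Lemma~\ref{lem:data}(ii). Write $v=v_{i_*}$, and recall that rescaling either argument does not change $\kappa(C,M)$.

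First, scale $M\succ0$ so that $\lambda_{\max}(M^{-1}\bar C)=1$. Then $M\succeq\bar C$ and $\kappa(C,M)=\lambda_{\max}(M\bar C^{-1})$. This eigenvalue is monotone in $M$. So for every $M_1$ with $0\preceq M_1\preceq M$,
\begin{equation}\label{eq:low}
\lambda\,\kappa(C,M)\ge\lambda_{\max}\big(M_1^{1/2}\lambda\bar C^{-1}M_1^{1/2}\big)\ge v^TM_1v-n^{-8}\|M_1\| .
\end{equation}

Second, suppose $v$ is supported on a set $\mathcal J$ of coordinates, and let $\Psi_{\mathcal J}$ be the corresponding principal submatrix. The Cauchy--Schwarz inequality gives $\Psi\preceq(1+1/n)\Psi_{\mathcal J}\oplus(1+n)\Psi_{\mathcal J^c}$. Let $D$ be diagonal, with entries $(1+1/n)\|\Psi_{\mathcal J}\|+n^{-8}$ on $\mathcal J$ and $n^4$ elsewhere. For large $n$ we have $D\succeq\bar C$ and $\|D\|\le n^4$. Hence $\kappa^*(C)\le\lambda_{\max}(D\bar C^{-1})$, and
\begin{equation}\label{eq:up}
\lambda\,\kappa^*(C)\le v^TDv+n^{-8}\|D\|\le(1+1/n)\|\Psi_{\mathcal J}\|+2n^{-4}.
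\end{equation}

\thmlower*

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Use (\ref{eq:data}) with $\Phi=ee^T$ and $v_i=(e_{2i-1}-e_{2i})/\sqrt2$. Let $M=M_P$, which is diagonal by Lemma~\ref{lem:bias}, and define
\[
r_i=\tfrac14\big(M_{2i-1,2i-1}+M_{2i,2i}\big)\tr M^{-1}.
\]
These numbers are functions of the final state and do not change when $M$ is rescaled. The inequality $4/(x+y)\le1/x+1/y$ gives $\sum_i1/r_i\le1$. So for any $t'>0$ and any state, at most $t'm$ indices satisfy $r_i\le t'm$. By Lemma~\ref{lem:data}(i),
\begin{equation}\label{eq:count}
\Pr[r_{i_*}\le t'm]\le t'+O(1/n).
\end{equation}

Now work on the event of Lemma~\ref{lem:data}(ii). Since $\Phi$ has rank one, $\Psi=\psi ee^T$ with $1/20\le\psi\le3$. By (\ref{eq:up}), $\lambda\kappa^*(C)\le(2+o(1))\psi$.

Scale $M$ as in (\ref{eq:low}). Then $M+n^{-8}I\succeq\psi ee^T$. In particular every $M_{jj}$ is at least $1/21$, so $(1+21n^{-8})M\succeq\psi ee^T$. This means $\psi\tr M^{-1}\le1+21n^{-8}$. Let $M_1$ agree with $M$ on the two coordinates of $v$ and vanish elsewhere. Then $\|M_1\|\le2v^TMv$, and (\ref{eq:low}) gives $\lambda\kappa(C,M)\ge(1-2n^{-8})v^TMv$. Combining these bounds with Lemma~\ref{lem:bias},
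\[
R(P)\ge(1-o(1))\frac{v^TMv}{2\psi}\ge(1-o(1))\,r_{i_*}.
\]
The theorem follows from (\ref{eq:count}) with $t'=(1+o(1))t$, since $m=n/2$.
\end{proof}

\lemsketch*

\begin{proof}[Proof of Lemma~\ref{lem:sketch}]
The recurrence of \citet{Wel62} is $C_t=C_{t-1}+f_tf_t^T$, so $V_t$ is nondecreasing. For integer data a nonzero $(C_t)_{jj}$ lies in $[1/2,n^{3a}]$. In particular $V_N=NV$. For a fixed coordinate $j$, the first nonzero term of $\sum_tf_{t,j}^2/(V_t)_{jj}$ equals $1$. Each later term is at most $\log((C_t)_{jj}/(C_{t-1})_{jj})$. Therefore
\[
\sum_tf_t^TV_t^{-1}f_t\le n\ell .
\]

The matrix $B_t$ has rank at most $s$, so Step 2 leaves rank at most $s-1$ and lowers the trace by $s\delta_t$. Put $\epsilon=1/(n^2N)$ and $\varphi_t=\tr(V_t^{-1}A_t)\ge0$, with $\varphi_0=0$. Since $V_t$ is nondecreasing,
\[
\varphi_t\le\varphi_{t-1}+f_t^TV_t^{-1}f_t-s\delta_t+n\epsilon .
\]
It follows that $\tr B_t\le n\ell+1$ for all $t$, and that $\sum_t\delta_t\le(n\ell+1)/s\le\frac23(\alpha-2)$.

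By the first of these bounds, the entries of $Y$ are polynomially bounded. So $O(\log n)$ bits per entry give the accuracy required in Step 3. Including the column sums, the memory is $O(sn\log n)=O(n^2\log^2n/\alpha)$ bits.

Finally,
\[
C_N-A_N=\sum_tV_t^{1/2}(B_t-Y_t^TY_t)V_t^{1/2},\qquad-\epsilon I\preceq B_t-Y_t^TY_t\preceq(\delta_t+\epsilon)I .
\]
Using $V_t\preceq NV$ and dividing by $N$, we obtain
\[
-n^{-2}V\preceq C-A\preceq\big(\tfrac23(\alpha-2)+n^{-2}\big)V\preceq(\alpha-2)V .\qedhere
\]
\end{proof}

\thmgeneral*

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Part (i) follows from (\ref{eq:lowrank}) and Lemmas~\ref{lem:bias} and \ref{lem:sketch}.

For part (ii), put $r=\lceil400b/n\rceil$, so that $r\le401b/n\le n/2$. Let $F$ be an $r\times n$ standard Gaussian matrix and $\Phi=F^TF/r$. Since $\E\tr\Phi=n$, we have $\|\Phi\|\le n^2$ with probability at least $1-1/n$. Otherwise we use $\Phi=0$ and count the outcome as a failure below.

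Fix a partition of the coordinates into blocks of even sizes between $2r$ and $4r$. For a block $\mathcal J$, the column submatrix $F_{\mathcal J}$ has a null space of dimension at least $|\mathcal J|/2$. Choose, measurably, $|\mathcal J|/2$ orthonormal vectors in it. Listed block by block, these are $v_1,\dots,v_m$. Given $F$, generate $H$ by (\ref{eq:data}).

Put $d=\lfloor n/20\rfloor$. For each final state, fix a $d$-dimensional subspace $\mathcal L$ spanned by eigenvectors for the $d$ smallest eigenvalues of $M=M_P$. Let $\Pi$ be the orthogonal projection onto $\mathcal L^\perp$. We use three events.
\begin{enumerate}
\item[(a)] \emph{The block $\mathcal J$ of $v_{i_*}$ satisfies $\|\Phi_{\mathcal J}\|\le36$.} This block is independent of $F$. By (F1) with $t=3\sqrt r$, the event fails with probability at most $e^{-9/2}<0.02$.
\item[(b)] \emph{For every state, the compression of $\Phi$ to $\mathcal L$ has trace at least $d/2$.} For a fixed state this trace is distributed as $\chi^2_{rd}/r$. For large $n$ we have $rd/16\ge b$. By (F2) and a union bound, the event fails with probability at most $2^be^{-b}=o(1)$.
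\item[(c)] \emph{$\|\Pi v_{i_*}\|^2\ge1/2$.} For every state and every $F$ we have $\sum_i\|(I-\Pi)v_i\|^2\le d$, so at most $2d\le m/5$ indices violate the inequality. Lemma~\ref{lem:data}(i) applies for each $F$ when $n$ is large. The event therefore fails with probability at most $1/5+o(1)$.
\end{enumerate}
For large $n$, these events, the bound $\|F^TF/r\|\le n^2$ and the event of Lemma~\ref{lem:data}(ii) hold together with probability at least $3/4$. Suppose they do.

By (a) and (\ref{eq:up}), $\lambda\kappa^*(C)\le110$. Scale $M$ as in (\ref{eq:low}), and let $\tau$ be its $d$th smallest eigenvalue. The compression of $\Phi$ to $\mathcal L$ has rank at most $r$, so by (b) its norm is at least $d/(2r)$. Since $M+n^{-8}I\succeq\Phi/20$, we obtain $\tau\ge d/(40r)-n^{-8}$. Take $M_1=\tau\Pi\preceq M$ in (\ref{eq:low}). By (c),
\[
\lambda\kappa(C,M)\ge\tau\big(\tfrac12-n^{-8}\big)\ge(1-o(1))\frac{d}{80r}.
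\]
Lemma~\ref{lem:bias} now gives $R(P)\ge(1-o(1))\,d/(8800r)\ge10^{-8}n^2/b$ for large $n$.
\end{proof}

{\small
\begin{thebibliography}{99}

\bibitem[Anari et~al.(2017)]{AGOS17}
N.~Anari, L.~Gurvits, S.~Oveis Gharan, and A.~Saberi. Simply exponential approximation of the permanent of positive semidefinite matrices. In \emph{FOCS}, 2017.

\bibitem[Dagan et~al.(2019)]{DKS19}
Y.~Dagan, G.~Kur, and O.~Shamir. Space lower bounds for linear prediction in the streaming model. In \emph{COLT}, 2019. arXiv:1902.03498.

\bibitem[Davidson and Szarek(2001)]{DS01}
K.~R. Davidson and S.~J. Szarek. Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, volume~1. North-Holland, 2001.

\bibitem[Gao et~al.(2024)]{GQUY24}
W.~Gao, Z.~Qu, M.~Udell, and Y.~Ye. Scalable approximate optimal diagonal preconditioning. arXiv:2312.15594, 2024.

\bibitem[Garg et~al.(2026)]{GHPS26}
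S.~Garg, J.~Hastings, C.~Pabbaraju, and V.~Sharan. A unified approach to memory-sample tradeoffs for detecting planted structures. arXiv:2603.00770, 2026.

\bibitem[Ghashami et~al.(2016)]{GLPW16}
M.~Ghashami, E.~Liberty, J.~M. Phillips, and D.~P. Woodruff. Frequent Directions: simple and deterministic matrix sketching. \emph{SIAM Journal on Computing}, 45, 2016.

\bibitem[Ioffe and Szegedy(2015)]{IS15}
S.~Ioffe and C.~Szegedy. Batch normalization: accelerating deep network training by reducing internal covariate shift. In \emph{ICML}, 2015.

\bibitem[Jambulapati et~al.(2023)]{JLMSST23}
A.~Jambulapati, J.~Li, C.~Musco, K.~Shiragur, A.~Sidford, and K.~Tian. Structured semidefinite programming for recovering structured preconditioners. arXiv:2310.18265, 2023.

\bibitem[Kaufman(1968)]{Kau68}
R.~Kaufman. On Hausdorff dimension of projections. \emph{Mathematika}, 15, 1968.

\bibitem[Lange et~al.(2021)]{LHY21}
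S.~Lange, K.~Helfrich, and Q.~Ye. Batch normalization preconditioning for neural network training. arXiv:2108.01110, 2021.

\bibitem[Laurent and Massart(2000)]{LM00}
B.~Laurent and P.~Massart. Adaptive estimation of a quadratic functional by model selection. \emph{Annals of Statistics}, 28, 2000.

\bibitem[Luo et~al.(2016)]{LACL16}
H.~Luo, A.~Agarwal, N.~Cesa-Bianchi, and J.~Langford. Efficient second order online learning by sketching. In \emph{NeurIPS}, 2016.

\bibitem[OpenAI(2026)]{OAI26}
OpenAI. Memory and precision in noiseless Gaussian regression. Preprint, \texttt{github.com/openai/math}, 2026.

\bibitem[Peres and Schlag(2000)]{PS00}
Y.~Peres and W.~Schlag. Smoothness of projections, Bernoulli convolutions, and the dimension of exceptions. \emph{Duke Mathematical Journal}, 102, 2000.

\bibitem[Qu et~al.(2022)]{QGHYZ22}
Z.~Qu, W.~Gao, O.~Hinder, Y.~Ye, and Z.~Zhou. Optimal diagonal preconditioning. arXiv:2209.00809, 2022.

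\bibitem[Sharan et~al.(2019)]{SSV19}
V.~Sharan, A.~Sidford, and G.~Valiant. Memory-sample tradeoffs for linear regression with small error. In \emph{STOC}, 2019.

\bibitem[van~der Sluis(1969)]{vdS69}
A.~van~der Sluis. Condition numbers and equilibration of matrices. \emph{Numerische Mathematik}, 14, 1969.

\bibitem[Welford(1962)]{Wel62}
B.~P. Welford. Note on a method for calculating corrected sums of squares and products. \emph{Technometrics}, 4, 1962.

\bibitem[Ye(2024)]{Ye24}
Q.~Ye. Preconditioning for accelerated gradient descent optimization and regularization. arXiv:2410.00232, 2024.

\bibitem[Yuan and Parrilo(2022)]{YP22}
C.~Yuan and P.~A. Parrilo. Maximizing products of linear forms, and the permanent of positive semidefinite matrices. \emph{Mathematical Programming}, 193, 2022.

\bibitem[Zygmund(1959)]{Zyg59}
A.~Zygmund. \emph{Trigonometric Series}. Cambridge University Press, second edition, 1959.

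\end{thebibliography}
}

\end{document}
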